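# The complexity of exact equilibria in linear generalized potential games with mixed-integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how hard it is to compute an exact equilibrium of a jointly convex linear game with bounded mixed-integer variables, given a feasible point. Let $t$ be the number of constraints other than bounds, and let $m$ be the number of integer variables whose owner also controls another variable. We add a linear programming step and a reflection step to the best-response method. The resulting algorithm runs in polynomial time whenever $t+m$ is bounded, for any number of players, although minimizing the potential is NP-hard already for $t=1$ and $m=0$. Bounding only one parameter is not enough: the problem is PLS-complete for $t=6$ with one binary and one continuous variable per player, and for unbounded $t$ with one integer variable per player. We then consider integer games whose private constraints are accessible only through best responses. For $N\ge2$ players and $t\ge1$ shared constraints, polynomially many best responses suffice if and only if $t=1$ or $N=t=2$. In this model, with two players, four shared constraints and costs of unit range, the known $O(1/\varepsilon)$ bound for $\varepsilon$-approximate equilibria is optimal.

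**Keywords** Generalized Nash equilibrium problem · Generalized potential game · Mixed-integer linear programming · Local search · Query complexity

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the choice of each player restricts the choices open to the others [11]. With integer variables an equilibrium may not exist, and deciding existence is $\Sigma_2^p$-complete even without shared constraints [4]. General methods rely on convexification, branching and cutting planes [6,13,14,23], and they come with no polynomial bound on their running time. The polynomial algorithms of [18] need a fixed total number of variables.

Generalized potential games [12] avoid the existence problem. Sagratella [22] extended them to mixed-integer variables, singled out the jointly convex linear games as a main model, and gave two solution methods. The first minimizes a potential, which is NP-hard. The second reaches an $\varepsilon$-approximate equilibrium of a linear game after $O(1/\varepsilon)$ best responses. This bound is only pseudo-polynomial, and a limit of approximate equilibria need not be an equilibrium [22, Theorem 5 and Example 5]. The later proximal methods of [9] reach exact equilibria in the limit, but they do not allow shared constraints.

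We ask when an exact equilibrium of a linear game can be computed efficiently, and when best responses are enough to do so. Known results do not settle this. The PLS-completeness of congestion games [10] rests on many resources that enter the players' costs, whereas here each cost depends only on its owner's variables. Integer programs with few constraints can be solved in pseudo-polynomial time [8], but they remain NP-hard for data written in binary.

In section 2 we define the problem and its parameters: the number $t$ of constraints other than bounds, and the number $m$ of integer variables whose owner has further variables. A feasible point is always part of the input. In section 3 we give an algorithm that returns an exact equilibrium of every game in the class, in polynomial time when $t+m$ is bounded. To our knowledge, no such bound was known even for $t=2$ and $m=0$.

In section 4 we prove PLS-completeness for $t=6$ with unbounded $m$, and for $m=0$ with unbounded $t$. Both statements follow from a result on local search: finding a local maximum of the minimum of six affine functions on the Boolean cube is PLS-complete.

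In section 5 we let the players of an integer game have private constraints that are seen only through best responses. We determine all pairs $(N,t)$ for which polynomially many best responses suffice. We also show that, with four shared constraints, no method of this kind improves the order $1/\varepsilon$ obtained in [22].

## 2 Problem description and examples

We use the linear model of [22, Section 2.1]. There are $N$ players, and player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$ so as to solve

$$
\begin{aligned}
\min_{x^\nu}\ &(c^\nu)^Tx^\nu\\
&\sum_{\mu=1}^N A^\mu x^\mu\le b,\qquad l^\nu\le x^\nu\le u^\nu,\\
&x^\nu_j\in\mathbb Z,\quad j=1,\dots,i_\nu .
\end{aligned}\tag{1}
$$

All data are integers, and $b\in\mathbb Z^t$. Let $\Omega$ be the set of points $\mathbf x=(x^1,\dots,x^N)$ that satisfy the constraints of all players. The total cost $P(\mathbf x)=\sum_\nu(c^\nu)^Tx^\nu$ is an exact potential.

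A point of $\Omega$ is an *$\varepsilon$-approximate equilibrium* if no player can lower its cost by more than $\varepsilon$ through a unilateral move within $\Omega$. For $\varepsilon=0$ we call it an *equilibrium*. Our problem is the following.

> **EQ.** Given the data of (1) and a rational point $\mathbf x^0\in\Omega$, find an equilibrium.

The best-response method of [22] also starts from a feasible point. This assumption is needed, because deciding whether $\Omega\neq\emptyset$ contains the subset sum problem already for $t=2$.

We write $L$ for the binary length of the input and $n_c$ for the number of continuous variables.

**Definition 1** An integer variable is *solitary* if its owner controls no other variable. We denote by $m$ the number of integer variables that are not solitary.

### 2.1 Two models

**Example 1** Each firm runs one activity at an integer level. An activity consumes some of $t$ commodities and produces others, and the shared constraints are the commodity balances. Then $m=0$, whatever the number of firms. This remains true if we add firms with any number of divisible activities.

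Both methods of [22] can be inefficient here. For $t=1$, minimizing $P$ contains the knapsack problem. For $t=2$, let two players maximize $x^1,x^2\in\{0,\dots,U\}$ subject to $0\le x^1-x^2\le1$. Starting from the origin, unilateral improvements need $2U$ moves to reach the only equilibrium $(U,U)$. □

**Example 2** Each firm chooses one of two technologies, described by a binary variable, and a continuous output that it wants to maximize. Its use of $t$ common resources is an affine function of the two choices. Here $m=N$, and a best response is found by comparing two one-dimensional linear programs. □

### 2.2 Local search

The *integer part* of a point is the vector of its integer variables. Let $Z$ be the set of integer parts of points of $\Omega$. For $z\in Z$ put

$$
\varphi(z)=\min\{P(\mathbf x):\ \mathbf x\in\Omega\text{ has integer part }z\}.\tag{2}
$$

We fix a polynomial linear programming algorithm. It decides whether $z\in Z$ and, if so, returns a minimizer $\mathbf x(z)$ of (2).

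The class PLS [17] consists of the local search problems in which a starting solution, the value of a solution, and a better neighbour (if there is one) can be computed in polynomial time. A polynomial algorithm for one PLS-complete problem would give one for all of PLS.

**Proposition 1** *If the number of integer variables of each player is bounded by a constant, then EQ belongs to PLS.*

*Proof* The solutions are the points of $Z$, and the start is the integer part of $\mathbf x^0$. Mixed-integer linear programs with a bounded number of integer variables are solvable in polynomial time [20], so we can compute all best responses at $\mathbf x(z)$. If a player can improve, take the first such player, and let the neighbour $z'$ of $z$ be the integer part of the resulting point. Then $\varphi(z')<\varphi(z)$. If no player can improve, $\mathbf x(z)$ is an equilibrium.

By Cramer's rule the values of $\varphi$ have denominators at most some $D=2^{O(L)}$. The integer objective $\lfloor D^2\varphi\rfloor$ therefore orders $Z$ as $\varphi$ does. □

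## 3 A method based on reflections

If $z$ and $z'$ are integer vectors, so is the reflection $2z'-z$. Algorithm 1 compares a best response with the reflections of all earlier iterates through the current one.

> **Algorithm 1: Best responses with reflections**
>
> 1. Let $z^0$ be the integer part of $\mathbf x^0$, and set $k:=0$.
> 2. Compute the best responses at $\mathbf x(z^k)$. If no player can improve, return $\mathbf x(z^k)$.
> 3. Let any player who can improve play a best response, and let $\widehat z$ be the integer part of the resulting point.
> 4. Let $z^{k+1}$ minimize $\varphi$ over $\{\widehat z\}\cup\big(\{2z^k-z^i:0\le i<k\}\cap Z\big)$.
> 5. Set $k:=k+1$ and go to step 2.

Reflecting the previous iterate is the pattern move of Hooke and Jeeves [16]. Our analysis groups points by the orders of magnitude of their slacks, a device used in [15,5] to count the vertices of integer hulls. What we add is that, when the whole history is kept, each return to a group doubles the progress made since the first visit.

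**Theorem 1** *For every game (1) and every $\mathbf x^0\in\Omega$, Algorithm 1 returns an equilibrium after at most*

$$
\binom{n_c+t}{t}\,(CL)^{t+m+2}
$$

*iterations, where $C$ is an absolute constant. If $t+m$ is bounded, it solves EQ in polynomial time.*

*Proof* Since $\varphi(\widehat z)<\varphi(z^k)$, the values $\varphi(z^k)$ decrease strictly.

Changing the sign of a variable does not affect the algorithm. We may thus assume that each solitary variable has a nonpositive cost coefficient, so that an improving move never lowers it. By induction, the solitary variables are nondecreasing along $z^0,z^1,\dots$. Indeed, if $z^i_j\le z^k_j$, then $2z^k_j-z^i_j\ge z^k_j$.

*Step 1: a basis for each iterate.* Add slack variables to the $t$ shared constraints. For fixed $z$, problem (2) becomes a linear program with $t$ independent equations, $n_c+t$ variables, and a bounded feasible set. Only its right-hand side depends on $z$.

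For the analysis, perturb its cost vector slightly and generically. We choose the perturbation so that, for every basis, all reduced costs of nonbasic variables are nonzero, and those that were nonzero keep their sign.

For each $z\in Z$ fix an optimal basis $B(z)$ of the perturbed program. The corresponding solution $\widetilde{\mathbf x}(z)$ is also optimal for (2). Each nonbasic variable lies at the bound prescribed by the sign of its reduced cost, so its value depends only on $B(z)$.

By Cramer's rule, the distance of a basic variable from any of its finite bounds becomes an integer of size $2^{O(L)}$ when multiplied by $|\det B(z)|$. We call this integer the *scaled distance*.

*Step 2: types.* For an integer $a\ge0$ let $\lambda(a)$ be its number of binary digits, with $\lambda(0)=0$. Then

$$
\lambda(a)=\lambda(a')\quad\Longrightarrow\quad 2a'-a\ge0.\tag{3}
$$

The *type* of $z\in Z$ consists of:

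(a) the basis $B(z)$;

(b) for each basic variable, the values of $\lambda$ at its scaled distances from its finite bounds;

(c) for each non-solitary integer variable, the values of $\lambda$ at its distances from its two bounds;

(d) for each solitary variable, the value of $\lambda$ at its distance from its upper bound.

There are at most $\binom{n_c+t}{t}$ choices in (a). As a variable increases, one of its distances grows and the other shrinks. Hence, for a fixed basis, each of the $t+m$ variables in (b) and (c) allows $O(L)$ choices.

The vector in (d) is componentwise nonincreasing along the run, and its entries initially sum to $O(L)$. It therefore takes only $O(L)$ values during the run. In total, the run meets at most $\binom{n_c+t}{t}\,O(L)^{t+m+1}$ types.

*Step 3: reflections within a type are feasible.* Let $i<k$, and let $z^i$ and $z^k$ have the same type. Consider

$$
\mathbf y=2\widetilde{\mathbf x}(z^k)-\widetilde{\mathbf x}(z^i),
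$$

with the slack variables combined in the same way. This point satisfies the $t$ equations and the integrality conditions. It also satisfies all bounds:

- the nonbasic variables are the same at the two iterates;
- the basic variables and the non-solitary integer variables satisfy their bounds by (3);
- the solitary variables satisfy their upper bounds by (3), and their lower bounds by monotonicity.

Thus $\mathbf y\in\Omega$. Since $P$ is linear,

$$
2z^k-z^i\in Z,\qquad \varphi(2z^k-z^i)\le2\varphi(z^k)-\varphi(z^i).\tag{4}
$$

*Step 4: each type occurs $O(L)$ times.* Suppose that a type with basis $B$ occurs at iterations $k_0<k_1<\dots<k_r$, and put $g_j=\varphi(z^{k_0})-\varphi(z^{k_j})$. For $1\le j<r$, step 4 of the algorithm and (4) give

$$
\varphi(z^{k_{j+1}})\le\varphi(z^{k_j+1})\le\varphi(z^{k_j})-g_j ,
$$

that is, $g_{j+1}\ge2g_j$. The number $g_1$ is a positive multiple of $1/|\det B|$, so $g_1\ge2^{-O(L)}$. On the other hand, $g_r$ is at most the range of $P$ on $\Omega$, which is $2^{O(L)}$. Hence $r=O(L)$, and the iteration bound follows.

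Iteration $k$ solves $O(k+1)$ linear programs and $N$ best-response problems, all of size polynomial in $L$. Each best-response problem has at most $\max\{m,1\}$ integer variables. By [20], the total time is polynomial when $t+m$ is bounded. □

Theorem 1 needs no constraint qualification and no semicontinuity of the players' feasible sets. Unlike the method of [22], Algorithm 1 optimizes all continuous variables jointly. If all variables are integer, no linear program (2) is needed, and testing a reflection only requires checking bounds and adding up the players' costs and resource uses.

**Remark 1** The proof uses only two properties of $\widehat z\in Z$: it lowers $\varphi$, and it lowers no solitary variable. Suppose that no solitary variable has zero cost. Then step 3 may use any joint deviation of at most $s$ players that helps one of them and harms none of them. For bounded $t+m+s$, such a deviation can be found in polynomial time by [20]. We thus obtain, in polynomial time, an equilibrium that is also stable against all these coalitions.

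## 4 Hardness when one parameter is unbounded

We start from the following problem, which is PLS-complete because it contains the problem FLIP of [17].

> Given Boolean circuits $S:\{0,1\}^d\to\{0,1\}^d$ and $V:\{0,1\}^d\to\{0,\dots,2^d-1\}$, find $\xi$ with $V(S(\xi))\le V(\xi)$.

As in [19,24], our reduction uses two copies of a circuit that feed each other. Packing many equations into one by large weights is also classical [3], and PLS-completeness of a problem on sums of numbers was shown for scheduling in [7]. Here we need both a constant number of affine functions and moves that change a single bit. This is made possible by the function

$$
\gamma(a,h)=\max\{2a+4h,\ -2a+4h,\ -h\},
$$

which is positively homogeneous and 6-Lipschitz for the maximum norm.

**Lemma 1** *Let $\tau\in\{-1,0,1\}$ and $z_{-1},z_0,z_1\in\{0,1\}$, and put*

$$
E=(z_1-z_{-1}-\tau,\ \ z_{-1}+z_0+z_1-1).\tag{5}
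$$

*Then $\|E\|_\infty\le2$, and $E=0$ if and only if $z_\tau$ is the only bit equal to one. If $E\ne0$, flipping a suitable bit lowers $\gamma(E)$ by at least one.*

*Proof* The first two statements are immediate. For the last one there are three cases.

If no bit is on, then $\gamma(E)=1$, and switching on $z_\tau$ gives the value $0$. If exactly one bit is on and it is not $z_\tau$, then $\gamma(E)\ge2$, and switching it off gives the value $1$.

If at least two bits are on, switch off any of them. Write $E=(a,h)$. The second entry drops by one and remains nonnegative, so $\gamma=2|a|+4h$ both before and after the flip. Since $|a|$ grows by at most one, $\gamma$ drops by at least two. □

A *local maximum* of a function on $\{0,1\}^n$ is a point at which no flip of a single bit increases the function.

**Theorem 2** *Given six affine functions on $\{0,1\}^n$ with integer coefficients written in binary, finding a local maximum of their minimum is PLS-complete.*

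*Proof* Membership is clear. For hardness, take one circuit of NOR gates that computes, on input $\xi$, the bits of $V(\xi)$ and the negated bits of $S(\xi)$. We may assume that all outputs are gates. Let $G$ be the number of its nodes, the $d$ inputs included.

*The variables.* Take two copies of the circuit, numbered $0$ and $1$. Regard the $i$th input of each copy as a NOR whose two arguments are both the gate of the other copy that computes the negated $i$th bit of $S$. Every node $g$ now has two predecessors $g'$ and $g''$, both different from $g$.

Give $g$ three bits $z_{g,-1},z_{g,0},z_{g,1}$, and call $z_{g,-1}$ its *value*. Define its *error* $E_g$ by (5), with

$$
\tau_g=z_{g',-1}+z_{g'',-1}-1 .
$$

The error is an affine function of $z$. If $E_g=0$, the value of $g$ is the NOR of the values of its predecessors. Let $V_e(z)$ be the number whose binary digits are the values of the $V$-outputs of copy $e$.

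*The objective.* For $e\in\{0,1\}$, form *list $e$* as follows. First come the gates of copy $e$, then the inputs of copy $1-e$, and then the gates of copy $1-e$. Gates are taken in topological order. The inputs of copy $e$ are not listed. Each predecessor of a listed node is either listed earlier or an input of copy $e$.

Put $\beta=2^{d+6}$. Going backwards through list $e$, give the nodes of copy $1-e$ the weights $\omega_{e,g}=1,\beta,\dots,\beta^{G-1}$, and the gates of copy $e$ the weights $\beta^{G+1},\beta^{G+2},\dots$. Define

$$
F_e(z)=\beta^GV_e(z)-\gamma\Big(\sum_{g\text{ in list }e}\omega_{e,g}E_g\Big).
$$

Treat $e$ as one more bit, and put $F(z,e)=F_e(z)$.

Each $F_e$ is the minimum of three affine functions. Choose an integer $M$, of polynomial length, that exceeds twice their absolute values on the cube. Add $Me$ to the three pieces of $F_0$, and $M(1-e)$ to the three pieces of $F_1$. Then $F$ is the minimum of the six resulting affine functions, and their coefficients are computable in polynomial time.

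Let $(z,e)$ be a local maximum of $F$.

*All errors in list $e$ vanish.* Otherwise let $g$ be the first listed node with $E_g\neq0$, and let $\omega$ be its weight. Flip the bit of $g$ given by Lemma 1. The errors of the earlier nodes remain zero. Both before and after the flip, the weighted sum of the later errors has norm at most $2\omega/(\beta-1)$. The $\gamma$-term of $F_e$ therefore drops by at least

$$
\omega-\frac{24\,\omega}{\beta-1}>\frac\omega2 .
$$

If $g$ belongs to copy $1-e$, then $V_e$ does not change. If $g$ belongs to copy $e$, then $\beta^GV_e$ changes by less than $\beta^G2^d\le\omega/64$. In both cases $F$ increases, a contradiction.

*The inputs of copy $e$ give a solution.* Let $\xi$ be the vector of their values. Since all errors in list $e$ vanish, the inputs of copy $1-e$ have the values $S(\xi)$, and

$$
F_e(z)=\beta^GV(\xi),\qquad V_{1-e}(z)=V(S(\xi)).
$$

In list $1-e$, only the inputs of copy $e$ can have nonzero errors. Their weights are distinct powers of $\beta$ below $\beta^G$, so the $\gamma$-term of $F_{1-e}$ is at most $12\beta^G/(\beta-1)<\beta^G$. Flipping $e$ does not increase $F$, and hence

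$$
\beta^GV(\xi)\ \ge\ F_{1-e}(z)\ >\ \beta^G\big(V(S(\xi))-1\big).
$$

As $V$ takes integer values, $V(S(\xi))\le V(\xi)$. □

We now turn this local search problem into a game in which a player who raises $F$ can keep the gain.

**Theorem 3** *EQ is PLS-complete in each of the following cases:*

*(i) $t=6$, and each player has one binary and one continuous variable;*

*(ii) $t$ is unrestricted, and each player has a single variable, which is integer, so that $m=0$.*

*In both cases, finding an $\varepsilon$-approximate equilibrium is PLS-hard for every $\varepsilon\in[0,1)$.*

*Proof* Membership follows from Proposition 1. Let $F=\min\{F^1,\dots,F^6\}$ be an instance of the problem in Theorem 2. After adding a constant, we may assume that $0\le F\le H$ on $\{0,1\}^n$, for an integer $H$ of polynomial length.

(i) Player $\nu\in\{1,\dots,n\}$ chooses $z_\nu\in\{0,1\}$ and $y_\nu\in[0,H]$, and minimizes $-y_\nu$. The shared constraints are

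$$
\sum_{\nu=1}^n y_\nu\le F^j(z),\qquad j=1,\dots,6 .
$$

The origin is feasible. Consider a feasible point at which flipping $z_\nu$ increases $F$. The increase is at least one, so player $\nu$ can flip $z_\nu$ and add one to $y_\nu$. The bound $y_\nu\le H$ still holds, because $F\le H$. Hence, at any $\varepsilon$-approximate equilibrium with $\varepsilon<1$, the vector $z$ is a local maximum of $F$.

(ii) For each $\nu$, two players control $p_\nu,q_\nu\in\{0,\dots,H\}$ and minimize $-p_\nu$ and $-q_\nu$, respectively. The shared constraints are

$$
0\le p_\nu-q_\nu\le1\quad(\nu=1,\dots,n),\qquad 
\sum_{\nu=1}^n(p_\nu+q_\nu)\le F^j(p-q)\quad(j=1,\dots,6).
$$

The origin is again feasible. Any flip of a bit of $z=p-q$ is obtained by adding one to $p_\nu$ or to $q_\nu$. This move is feasible whenever the flip increases $F$, and we conclude as in (i). □

Case (i) has the form of Example 2. Thus, with six resources, the model of Example 1 is solvable in polynomial time, while that of Example 2 is PLS-complete.

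**Remark 2** Four constraints suffice if a player may have two binary variables and one continuous variable. In the proof of Theorem 2, give each node two bits $z_{g,1},z_{g,2}$, owned by the same player, and let $z_{g,2}$ be its value. Use $\gamma=|\cdot|$ and the scalar error

$$
E_g=z_{g,1}+2z_{g,2}+z_{g',2}+z_{g'',2}-2 .
$$

The owner can cancel this error in one move, all estimates remain valid, and $F$ is the minimum of four affine functions. With at most two variables per player and unbounded $m$, we do not know the complexity of EQ for $2\le t\le5$.

## 5 Methods based on best responses

Players often have private constraints that nobody else knows, and this is one reason to work with best responses. We therefore replace the bounds and integrality conditions in (1) by $x^\nu\in Y_\nu$, where $Y_\nu$ is a finite set of integer points. The number $t$ counts only the shared constraints. We call $A^\nu x^\nu$ the *usage* of the strategy $x^\nu$. Let $\Delta\ge2$ be an integer that bounds the absolute values of all costs and of all entries of $b$ and of the usages.

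A *best-response method* is given the $A^\nu$, the $c^\nu$, $b$, $\Delta$ and a feasible point. It learns about the sets $Y_\nu$ only through queries. A query is a pair $(\nu,r)$ with $r\in\mathbb Z^t$. Its answer is the lexicographically first solution of

$$
\min\{(c^\nu)^Tx^\nu:\ x^\nu\in Y_\nu,\ A^\nu x^\nu\le r\},\tag{6}
$$

or the information that (6) is infeasible. We say that a strategy *fits* the query if it is feasible for (6).

The vector $r$ need not come from actual strategies of the other players, and computation between queries is free. The Gauss-Southwell method of [22] is a best-response method.

### 5.1 The two easy cases

**Theorem 4**

*(i) If $t=1$, then $2N$ queries suffice to find an equilibrium. With real $r$, this also holds for compact mixed-integer sets $Y_\nu$.*

*(ii) If $N=t=2$ and all variables are integer, then $O(\log^2\Delta)$ queries suffice.*

*Proof* (i) Let the players respond in turn for two rounds, each moving only if it strictly improves. After the first round, no player has a cheaper strategy whose usage is at most its current usage. Every move in the second round therefore increases the usage of the mover, and can only shrink the feasible sets of the others. A player who has had its second turn thus remains optimal.

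(ii) We use a bisection in the spirit of the separator method of [21]. For $r\in\mathbb Z^2$ let $f_1(r)$ and $f_2(r)$ be the optimal values of the queries $(1,r)$ and $(2,b-r)$, with $+\infty$ in case of infeasibility. Then $f_1$ is nonincreasing and $f_2$ is nondecreasing.

Call $r$ a *split* if both values are finite. All splits lie in $[-2\Delta,2\Delta]^2$. Write $f=(f_1,f_2)$, and for a split $r$ put

$$
D(r)=\{r'\in\mathbb Z^2: f(r')\le f(r)\}.
$$

To *test* a split $r$, compute the two optimal strategies $x^1$ and $x^2$. They are jointly feasible, and two more queries decide whether they form an equilibrium. If player 1 can improve, put $r'=b-A^2x^2\ge r$. Otherwise, if player 2 can improve, put $r'=A^1x^1\le r$.

On the box between $r$ and $r'$, the improving player has at least as many resources as at $r$, and the strategy of the other player still fits. A failed test therefore gives a split $r'$ such that

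$$
f(r')\neq f(r),\qquad\text{and all integer points of the box between $r$ and $r'$ lie in }D(r).\tag{7}
$$

We maintain a split $r$ and integers $a<r_1<a'$ such that $D(r)$ misses the vertical lines with abscissas $a$ and $a'$. At the start, $r$ is the usage of player 1 at the given feasible point, and $a'=-a=2\Delta+1$.

In each stage put $h=\lfloor(a+a')/2\rfloor$. By binary search, find the largest $y\in[-2\Delta,2\Delta]$ with $f_2(h,y)\le f_2(r)$. If there is none, or if $f_1(h,y)>f_1(r)$, then $D(r)$ misses the line with abscissa $h$. In this case we replace $a$ or $a'$ by $h$, keeping $r$ between them.

Otherwise find the smallest $y'\le y$ with $f_1(h,y')=f_1(h,y)$, again by binary search, and put $\bar r=(h,y')\in D(r)$. A point of $D(\bar r)$ with abscissa $h$ has its ordinate in $[y',y]$. By monotonicity, $f$ takes the value $f(\bar r)$ there.

Now test $\bar r$, and stop if the test succeeds. If it fails, let $r'$ be the split given by (7). Then $D(r')\subseteq D(\bar r)\subseteq D(r)$, and $D(r')$ misses the line with abscissa $h$. Moreover $a<r'_1<a'$, because the box between $\bar r$ and $r'$ lies in $D(r)$. We replace $r$ by $r'$, and $a$ or $a'$ by $h$.

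Each stage uses $O(\log\Delta)$ queries. Unless it stops, it halves $a'-a$ up to rounding. Since $a'-a\ge2$ throughout, the procedure stops within $O(\log\Delta)$ stages. □

### 5.2 All other cases are hard

In the lower bounds we identify a strategy with its usage and its cost. Writing these numbers in binary makes $Y_\nu$ a subset of a Boolean cube of dimension $O(t\log\Delta)$. Such a set consists of the integer points of its convex hull, so all games below belong to the general framework of [22].

As in lower bounds for local search [2,1], we hide a random path. Let $\rho_1,\dots,\rho_K$ be independent uniform bits, and put $\alpha_k=\rho_1+\dots+\rho_k$, with $\alpha_0=0$. A *probe* either reads one bit $\rho_k$ or tests one equation $\alpha_k=a$.

**Lemma 2** *An algorithm that outputs $\alpha_K$ with probability at least $2/3$ makes $\Omega(K^{1/3})$ probes in the worst case.*

*Proof* We may fix the random choices of the algorithm. Suppose that it makes $q-1$ probes, and regard its output as a $q$th probe that tests $\alpha_K$. Put $\ell=5q^2$, and assume $K\ge q\ell$.

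Consider a modified run in which the $i$th probe is answered "no" whenever it tests some $\alpha_k$ with $k\ge i\ell$. In this run, the $i$th probe is determined by the first $(i-1)\ell$ bits and by the fewer than $q$ other bits read so far. Given these bits, at least $\ell-q\ge4q^2$ of the first $i\ell$ bits are still independent and uniform.

A sum of $n$ uniform bits takes any given value with probability at most $n^{-1/2}$. Each forced answer is thus wrong with probability at most $1/(2q)$. With probability at least $1/2$ none is wrong. In that event the true run agrees with the modified run, and the output is false. Hence $K<5q^3$. □

A query can search a large part of $Y_\nu$ at once. The two constructions below ensure that it still reveals no more than a constant number of probes.

**Theorem 5** *Let $N\ge2$, $t\ge2$ and $(N,t)\neq(2,2)$. A randomized best-response method that finds an equilibrium of every integer game with probability at least $2/3$ needs $\Omega(\Delta^{1/18})$ queries in the worst case.*

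*Proof* We can add dummy players and zero rows, so it suffices to treat $(N,t)=(2,3)$ and $(3,2)$. In each case we build a game with $\Delta=O(K^6)$ such that every equilibrium determines $\alpha_K$, and such that the starting point and each query can be simulated by $O(1)$ probes. The claim then follows from Lemma 2.

*Two players and three constraints.* Put $b=(2,2,2)$ and $\pi_k=(k,\alpha_k,-k-\alpha_k)$. For $0\le k\le K$, strategy $k$ has cost $-k$. Its usage is $\pi_k$ for player 1 and $-\pi_k$ for player 2. Both players start with strategy $0$.

Each player also has a *decoy* of cost $-K-1$ for every integer usage in $[-2K,2K]^3$ whose entries sum to $7$. Since the entries of $b$ sum to $6$, no feasible point contains a decoy.

If the two players have different indices, the one behind can move to the index of the other. If both have index $k<K$, player 1 can move to $k+1$. The only equilibrium is therefore $(K,K)$.

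Consider a query $r$. We may lower to $2K$ any entry that exceeds $2K$. If some entry is below $-2K$, nothing fits. Otherwise, if the entries sum to at least $7$, a decoy fits, and the answer does not depend on $\rho$. If they sum to at most $6$, then at most $\binom82=28$ integer vectors with zero sum lie below $r$. One probe decides whether such a vector is the usage of a strategy.

*Three players and two constraints.* Put $W=2K+2$, $U=(K+2)W$ and $M=20U^2$, and set $\rho_k=0$ for $k\notin\{1,\dots,K\}$. Call the integers

$$
s_k=kW+\alpha_k,\qquad 0\le k\le K,
$$

*marked*, and let $\chi$ be their indicator function. For convenience put $s_{-1}=0$ and $s_{K+1}=s_K+W$. Define

$$
w(T)=W+\rho_{\lfloor T/(2W)\rfloor+1},\qquad g(i)=2i^2-2W^2\chi(i),\qquad h(T)=T^2+w(T)^2-2W^2 .
$$

Players 1 and 2 choose $i,j\in\{0,\dots,U\}$, and player 3 chooses $T\in\{0,\dots,2U+1\}$. Their costs are $-i$, $-j$ and $-T$. The shared constraints are

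$$
\begin{aligned}
M(i+j-T)+g(i)+g(j)-h(T)&\le0,\\
M(T-1-i-j)+g(i)+g(j)-h(T-1)&\le0 .
\end{aligned}\tag{8}
$$

Each left-hand side is a sum of one term per player, and these terms are the usages. They have size $O(U^3)=O(K^6)$.

We have $|g|\le2U^2$ and $|h|\le5U^2$. Hence (8) holds if and only if $T\in\{i+j,\ i+j+1\}$ and $g(i)+g(j)\le h(i+j)$. The last inequality reads

$$
(i-j)^2+2W^2\big(1-\chi(i)-\chi(j)\big)\le w(i+j)^2.\tag{9}
$$

We claim that the solutions of (9) are the integer points of the segments

$$
[s_{k-1},s_{k+1}]\times\{s_k\},\qquad 0\le k\le K,\tag{10}
$$

and their mirror images under the exchange of $i$ and $j$. Note that $w^2\le(W+1)^2<2W^2$. There are three cases.

- If neither coordinate is marked, (9) fails.
- If both are marked, (9) holds when their indices differ by at most one. Otherwise $(i-j)^2\ge4W^2$, and (9) fails.
- If only $j=s_k$ is marked, (9) says that $|i-j|\le w(i+j)$. This holds for $|i-j|\le W$ and fails for $|i-j|\ge W+2$. For $i=j+W+1$ we have $w(i+j)=W+\rho_{k+1}$, and for $i=j-W-1$ we have $w(i+j)=W+\rho_k$, because $2\alpha_k+1<W$. So (9) holds exactly when $s_{k-1}\le i\le s_{k+1}$.

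This proves the claim. In particular $i=j=T=0$ is feasible, and we start there.

At an equilibrium $T=i+j+1$, since otherwise player 3 can improve. Then neither $(i+1,j)$ nor $(i,j+1)$ can solve (9), since otherwise player 1 or player 2 can improve. Up to symmetry, $(i,j)$ is thus the right end $(s_{k+1},s_k)$ of a segment (10). For $k<K$, this point is also the lower end of the mirror image of the next segment. Hence $k=K$, and $\min\{i,j\}=KW+\alpha_K$.

It remains to simulate a query. Each entry of a usage is a known multiple of $M$, different for different strategies, plus a term of absolute value at most $M/4$. In each of the two rows of (6), at most one strategy therefore has a status that depends on $\rho$. A value of $g$ or $h$ costs one probe. Two probes settle the doubtful cases, and two more give the usage of the optimal strategy. □

Theorems 4 and 5 together give the full classification.

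**Corollary 1** *Fix $N\ge2$ and $t\ge1$. A best-response method can find equilibria of all integer games with a number of queries polynomial in $\log\Delta$ if and only if $t=1$ or $N=t=2$.*

### 5.3 Approximate equilibria

Each move of the method in [22] lowers the potential by more than $\varepsilon$. For a fixed number of players with costs of unit range, it thus uses $O(1/\varepsilon)$ queries. We now show that this order is optimal.

**Theorem 6** *Let $K\ge3$ and $0\le\varepsilon<1$. Consider integer games with $N=2$, $t=4$, costs in $[-K-1,0]$ and $\Delta=O(K^2)$. A randomized best-response method that finds an $\varepsilon$-approximate equilibrium of each of them with probability at least $2/3$ needs at least $K-1$ queries in the worst case.*

*Proof* Put $M=10K$, and let the labels $a_0,\dots,a_{K+1}$ be independent and uniform in $\{1,\dots,M\}$. A strategy is a quadruple $(k,p,q,\delta)$ with $0\le k\le K$, where $k$ is even for player 1 and odd for player 2. There are two kinds of strategies.

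- The *true* strategy $k$ has $\delta=0$ and cost $-k$. Of the two labels $a_k$ and $a_{k+1}$, the one with even index is $p$, and the other is $q$.
- The *decoys* have $\delta=1$, arbitrary $p,q\in\{1,\dots,M\}$, and cost $-K-1$.

With primes denoting the variables of player 2, the four shared linear constraints are

$$
|q-q'|+\delta+\delta'\le M(1+k-k'),\qquad |p-p'|+\delta+\delta'\le M(1+k'-k).
$$

They force $|k-k'|=1$, and then one right-hand side is zero. The feasible points are therefore exactly the pairs of consecutive true strategies. We start from the pair $\{0,1\}$. Unless the pair is $\{K-1,K\}$, the player behind gains $2$ by overtaking the other. So the method must output $a_{K+1}$.

Fix a query. For each $k$, the pairs $(p,q)\in\{1,\dots,M\}^2$ that would fit with $\delta=0$ form a product of two integer intervals. If both intervals have at least three elements, a decoy fits. Whenever a decoy fits, the answer does not depend on the labels.

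When $k$ grows by two, both bounds on one of $p,q$ loosen by $2M$, and both bounds on the other tighten by $2M$. If three values of $k$ gave nonempty products, the middle product would thus be all of $\{1,\dots,M\}^2$. Hence, if no decoy fits, at most two values of $k$ give nonempty products, and each of these products has a side with at most two elements.

Fix the random choices of the method. Consider a modified run in which the $i$th query is answered as if the true strategies $k\ge i+2$ were absent. In this run the $i$th query depends only on $a_0,\dots,a_{i+1}$. The labels of the absent strategies are independent of these, so the $i$th answer is wrong with probability at most $4/M$.

After at most $K-2$ queries, the modified run is still independent of $a_{K+1}$. The true run therefore succeeds with probability at most $(4(K-2)+1)/M<1/2$. □

Take $\varepsilon=1/2$ in Theorem 6 and divide the costs by $K+1$. The costs then have unit range, the tolerance becomes $\varepsilon'=1/(2K+2)$, and $\Omega(1/\varepsilon')$ queries are needed. The gain of Algorithm 1 comes from using the linear description of the feasible set, which best responses alone do not provide.

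## References

1. Aaronson, S.: Lower bounds for local search by quantum arguments. SIAM J. Comput. **35**(4), 804–824 (2006)
2. Aldous, D.: Minimization algorithms and random walk on the $d$-cube. Ann. Probab. **11**(2), 403–413 (1983)
3. Bradley, G.H.: Transformation of integer programs to knapsack problems. Discrete Math. **1**(1), 29–45 (1971)
4. Carvalho, M., Lodi, A., Pedroso, J.P.: Computing equilibria for integer programming games. Eur. J. Oper. Res. **303**(3), 1057–1070 (2022)
5. Cook, W., Hartmann, M., Kannan, R., McDiarmid, C.: On integer points in polyhedra. Combinatorica **12**(1), 27–37 (1992)
6. Duguet, A., Harks, T., Schmidt, M., Schwarz, J.: Branch-and-cut for computing approximate equilibria of mixed-integer generalized Nash games. Preprint, Optimization Online (2025)
7. Dumrauf, D., Monien, B., Tiemann, K.: Multiprocessor scheduling is PLS-complete. In: 42nd Hawaii International Conference on System Sciences. IEEE (2009)
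8. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Trans. Algorithms **16**(1), article 5 (2020)
9. Fabiani, F., Franci, B., Sagratella, S., Schmidt, M., Staudigl, M.: Proximal-like algorithms for equilibrium seeking in mixed-integer Nash equilibrium problems. arXiv:2203.15410 (2022)
10. Fabrikant, A., Papadimitriou, C., Talwar, K.: The complexity of pure Nash equilibria. In: 36th ACM Symposium on Theory of Computing, pp. 604–612 (2004)
11. Facchinei, F., Kanzow, C.: Generalized Nash equilibrium problems. Ann. Oper. Res. **175**(1), 177–211 (2010)
12. Facchinei, F., Piccialli, V., Sciandrone, M.: Decomposition algorithms for generalized potential games. Comput. Optim. Appl. **50**(2), 237–262 (2011)
13. Hao, B., Lee, H., Hildebrand, R., Michini, C.: Computing equilibria in integer programming games with shared constraints. arXiv:2610.04279 (2026)
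14. Harks, T., Schwarz, J.: Generalized Nash equilibrium problems with mixed-integer variables. Math. Program. **209** (2025). arXiv:2107.13298
15. Hayes, A.C., Larman, D.G.: The vertices of the knapsack polytope. Discrete Appl. Math. **6**(2), 135–138 (1983)
16. Hooke, R., Jeeves, T.A.: "Direct search" solution of numerical and statistical problems. J. ACM **8**(2), 212–229 (1961)
17. Johnson, D.S., Papadimitriou, C.H., Yannakakis, M.: How easy is local search? J. Comput. Syst. Sci. **37**(1), 79–100 (1988)
18. Köppe, M., Ryan, C.T., Queyranne, M.: Rational generating functions and integer programming games. Oper. Res. **59**(6), 1445–1460 (2011)
19. Krentel, M.W.: On finding and verifying locally optimal solutions. SIAM J. Comput. **19**(4), 742–749 (1990)
20. Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper. Res. **8**(4), 538–548 (1983)
21. Llewellyn, D.C., Tovey, C., Trick, M.: Local optimization on graphs. Discrete Appl. Math. **23**(2), 157–178 (1989)
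22. Sagratella, S.: Algorithms for generalized potential games with mixed-integer variables. Comput. Optim. Appl. **68**(3), 689–717 (2017)
23. Sagratella, S.: On generalized Nash equilibrium problems with linear coupling constraints and mixed-integer variables. Optimization **68**(1), 197–226 (2019)
24. Schäffer, A.A., Yannakakis, M.: Simple local search problems that are hard to solve. SIAM J. Comput. **20**(1), 56–87 (1991)
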